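# Near-Optimal Peptide Batches in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Contents

1 An Approximation Scheme for Probability-of-improvement

- 1.1 Problem Formulation
- 1.2 Prediction Model: Independent Position Effects
- 1.3 Choosing the Batch: Algorithms and Analysis
- 1.4 What the Guarantees Do Not Cover

## 1 An Approximation Scheme for Probability-of-improvement

### 1.1 Problem Formulation

Let $\mathcal A$ be an alphabet of $d\ge2$ amino acids, and let $E=\mathcal A^L$ be the set of peptides with $L$ free positions. Each $x\in E$ has an unknown label $y(x)\in\{0,1\}$, and $x$ is a hit if $y(x)=1$. The POOL method [10] selects at most $M$ peptides to maximize the chance of a hit whose fitness beats a benchmark. As in program (11) of [10], the number of positions is fixed, and we take every candidate to beat the benchmark. The objective and its optimum are then

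$$
\mathrm{PI}(S)=\mathbb P\big(y(x)=1\text{ for some }x\in S\big),\qquad
\mathrm{OPT}(M)=\max_{S\subseteq E,\ |S|\le M}\mathrm{PI}(S).
$$

Theorem 1 of [10] applies the analysis of Nemhauser, Wolsey and Fisher [9] to the greedy algorithm, which repeatedly adds the peptide that increases PI the most. It guarantees the fraction $1-(1-1/M)^M\ge1-1/e$ of the optimum. Recent work on first-hit batch design still uses this bound [11]. The bound permits a constant loss, and it assumes that each greedy step, a maximization over $d^L$ peptides, is solved exactly.

For arbitrary prediction models the loss is unavoidable. Maximum coverage is a special case: draw a random point and call the sets containing it hits. Feige [4] proved that it is NP-hard to distinguish optimal coverage $1$ from $1-1/e+\varepsilon$. An efficient improvement must therefore use the prediction model.

We remove both limitations for the Bayesian Naïve Bayes model of [10], with Dirichlet parameters in any fixed compact subset of $(0,\infty)$. For each $\varepsilon>0$ we find a batch of expected value at least $\mathrm{OPT}(M)-\varepsilon$, in time polynomial in $L$ and linear in $M$. We also show that the gap between the greedy batch and the optimum tends to zero as $M$ grows, uniformly in $L$ and in the prior probability of a hit.

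Sect. 1.2 isolates the properties of the model that we use, Sect. 1.3 states and proves the guarantees, and Sect. 1.4 describes their limits.

### 1.2 Prediction Model: Independent Position Effects

Let $W_1,\dots,W_L$ be independent random vectors in $\mathbb R^{\mathcal A}$, and let $h\in\mathbb R$. Given $W=(W_j)$, the labels are independent, with

$$
\mathbb P(y(x)=1\mid W)=\sigma(Z(x)-h),\qquad Z(x)=\sum_{j=1}^LW_j(x_j),\qquad \sigma(z)=\frac1{1+e^{-z}}.
$$

Equivalently, with independent standard logistic variables $\xi_x$,

$$
\mathrm{PI}(S)=\mathbb P(H(S)>h),\qquad H(S)=\max_{x\in S}\,(Z(x)+\xi_x).
$$

In [10] the amino acids fall into $K\ge2$ groups; write $k(a)$ for the group of $a$. The group frequencies $\theta_{y,j}$ have independent Dirichlet posteriors. Equation (2) of [10] is the case

$$
W_j(a)=\log\frac{\theta_{1,j}(k(a))}{\theta_{0,j}(k(a))},
$$

with $h$ the prior log-odds of a miss.

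Write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the all-ones vector. For $\kappa\in(0,1]$, call the model **$\kappa$-regular** if the following hold for every $j$.

- **(R1)** $\mathbb E\exp(\kappa\|W_j\|)\le2$.
- **(R2)** The law of $W_j$ is a mixture that gives weight $\kappa$ to the law of $V_j+U_j\mathbf 1$, where $U_j$ is uniform on $[-\kappa,\kappa]$ and independent of the vector $V_j$.

Condition (R2) is a Doeblin-type splitting. It says that part of the uncertainty is shared by all peptides.

**Proposition 1.** A Bayesian Naïve Bayes model whose posterior Dirichlet parameters lie in $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$ is $\kappa$-regular for some $\kappa=\kappa(K,\alpha_{\min},\alpha_{\max})$.

*Proof.* We have $e^{\lambda\|W_j\|}\le\sum_{y,k}\theta_{y,j}(k)^{-\lambda}$. For $\lambda=\alpha_{\min}/2$ the right side has uniformly bounded expectation. Jensen's inequality gives (R1) for all small $\kappa$.

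For (R2), consider the map $(\theta_0,\theta_1)\mapsto\log\theta_1-\log\theta_0\in\mathbb R^K$ on the product of two open simplices. Its differential has image $\theta_0^\perp+\theta_1^\perp$, which is all of $\mathbb R^K$ when $\theta_0\ne\theta_1$. Fix one such point. Near it the map is a submersion, and the Dirichlet densities are uniformly bounded below. Hence the law of the image dominates a fixed multiple of Lebesgue measure on a fixed cube.

Take $V_j$ uniform on the concentric cube of half the side. For small $\kappa$, the law of $V_j+U_j\mathbf 1$ is supported in the larger cube, and its density is at most the maximum density of $V_j$. So $\kappa$ times this law is dominated by the law of the image when $\kappa$ is small enough. Copying each group's coordinate to its amino acids gives (R2). $\square$

From now on the model is $\kappa$-regular. The letter $C$ denotes constants that depend only on $d$ and $\kappa$ and may change from line to line. Running times count real arithmetic, standard special functions and draws of a $W_j$ at unit cost. We assume $M\le d^L$, since otherwise $S=E$ is optimal.

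### 1.3 Choosing the Batch: Algorithms and Analysis

Sect. 1.3.1 states the theorems. Sect. 1.3.2 defines a random library for large batches, and Sect. 1.3.3 analyzes it. Sect. 1.3.4 treats small batches. Sect. 1.3.5 shows how to keep the ratio $1-1/e$ when the optimum is very small.

#### 1.3.1 Performance Guarantees

**Theorem 1.** For every $\varepsilon>0$ there is a randomized algorithm that, for all $L$, $M$ and $h$, returns $S\subseteq E$ with $|S|\le M$ and

$$
\mathbb E\,\mathrm{PI}(S)\ge\mathrm{OPT}(M)-\varepsilon .
$$

Its running time is $C(\varepsilon,d,\kappa)L^{O(1)}+O(dML)$, where the exponent of $L$ is an absolute constant.

In particular, the ratio $1-1/e$ becomes $1-\varepsilon$ on any class of instances whose optimum is bounded away from zero. For large batches the algorithm only has to sample from one product distribution.

**Theorem 2.** There is $M_1=M_1(d,\kappa)$ such that, for $M\ge M_1$, Algorithm 1 below returns at most $M$ peptides with

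$$
\mathbb E\,\mathrm{PI}(S)\ge\mathrm{OPT}\big(\lfloor M\log^2M\rfloor\big)-C(\log M)^{-\kappa/40}.
$$

The algorithm does not use $h$, and the bound holds for every $h$.

**Theorem 3.** For all $L$, $h$ and $M\ge2$, the greedy batch $S_M$ of [10] satisfies

$$
\mathrm{PI}(S_M)\ge\max\Big\{\big[1-(1-1/M)^M\big]\mathrm{OPT}(M),\ \ \mathrm{OPT}(M)-C(\log M)^{-\kappa/40}\Big\}.
$$

The closest algorithmic result we know is that of Drygala et al. [3]. They choose $M$ solutions from an exponentially large family, the independent sets of a matroid with independent Bernoulli weights, and approximate the expected best value within a constant factor. Additive schemes for threshold objectives are known when a single solution is chosen [1, 7, 8]. In Theorem 1 the number of solutions is part of the input, and neither the threshold nor the budget is relaxed.

Our proof views a batch as a lossy source code for $W$. Random codebooks, the mutual-information converse, and the use of tilting with the Berry–Esseen theorem come from that field [2, 12]. So does the observation that source fluctuations can outweigh the loss from random coding [5, 6]. The asymptotic expansions in those papers concern a fixed source with $\log M$ proportional to $L$. Here the positions have different laws, $L$ can be arbitrarily large compared with $M$, and each distinct peptide has its own noise $\xi_x$. Lemmas 2–4 give the uniform estimates that this requires.

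#### 1.3.2 A Random Library for Large Batches

Let $\mathcal Q$ be the set of tuples $q=(q_1,\dots,q_L)$ of distributions on $\mathcal A$ with all $q_j(a)\ge1/(dL)$. Write $\mathrm{Ent}$ for Shannon entropy. For $\gamma\ge0$ put $t=\max(1,\gamma)$, and define

$$
T_j(\gamma)=t\log\sum_aq_j(a)^{\gamma/t}e^{W_j(a)/t}
=\max_p\Big\{\sum_ap(a)\big[W_j(a)+\gamma\log q_j(a)\big]+t\,\mathrm{Ent}(p)\Big\}. \tag{1}
$$

The second equality is the Gibbs variational formula. The maximum over distributions $p$ is attained at

$$
P_j(a)=\exp\big([W_j(a)+\gamma\log q_j(a)-T_j(\gamma)]/t\big). \tag{2}
$$

For $\rho>0$, set

$$
T(\gamma)=\gamma\rho+\sum_jT_j(\gamma),\qquad F(\gamma)=\mathbb E\,T(\gamma),\qquad \Phi_\rho(q)=\min_{\gamma\ge0}F(\gamma).
$$

By the two forms in (1), $T_j$ is concave in $q_j$ and convex in $\gamma$. In particular $\Phi_\rho$ is concave. Differentiation in $\gamma$ gives

$$
\begin{aligned}
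\gamma<1:&\quad T_j'=\mathbb E_{P_j}\log q_j, &&T_j''=\operatorname{Var}_{P_j}(\log q_j),\\
\gamma>1:&\quad T_j'=-\mathrm{KL}(P_j\|q_j), &&T_j''=\gamma^{-3}\operatorname{Var}_{P_j}(W_j).
\end{aligned} \tag{3}
$$

In both cases $|T_j'|\le\log(dL)$. Let $\operatorname{Var}_\lambda$ denote variance under the distribution proportional to $q_je^{\lambda W_j}$. For $\gamma>1$,

$$
\mathrm{KL}(P_j\|q_j)=\int_0^{1/\gamma}\lambda\operatorname{Var}_\lambda(W_j)\,d\lambda\le\frac{\|W_j\|^2}{2\gamma^2}. \tag{4}
$$

We use

$$
R=\log M,\qquad s=C_0\log R,\qquad \rho=R-s,
$$

where $C_0=C_0(d,\kappa)$ is fixed in the proof of Lemma 3. Take $M_1$ so large that $\rho\ge\max(2,R/2)$ for $M\ge M_1$. Note that $R\le L\log d$. By (4) and (R1), $F'(\gamma)\ge\rho-CL/\gamma^2$ for $\gamma>1$. Hence, for every $q$, each minimizer $\gamma^*$ of $F$ satisfies

$$
\gamma^*\le C\sqrt{L/R}. \tag{5}
$$

**Algorithm 1.** (Random Library)

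1. Find $q\in\mathcal Q$ with $\Phi_\rho(q)\ge\max_{\mathcal Q}\Phi_\rho-1$.
2. Draw $M$ peptides independently from $Q=q_1\otimes\cdots\otimes q_L$.
3. Return the set $S$ of distinct peptides drawn.

Step 1 takes time $CL^{O(1)}$ and succeeds with probability at least $1-1/L$. To see this, restrict to $\gamma\le C\sqrt L$ by (5). On this range $T_j$ is Lipschitz in $(\gamma,q_j)$, with a nonrandom constant $CL^{O(1)}$. It also differs from its value at $W_j=0$ by at most $\|W_j\|$. Bernstein's inequality on a net shows that, with the stated probability, $CL^{O(1)}$ samples estimate all the functions $\mathbb ET_j$ uniformly within $1/(10L)$. After restricting $\gamma$ to a polynomially fine grid, we must maximize an explicit concave function with polynomial Lipschitz constant on a product of simplices. Projected supergradient ascent reaches constant accuracy in polynomially many steps.

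Steps 2 and 3 take time $O(dML)$.

#### 1.3.3 Analysis of the Library

Theorem 2 follows from four lemmas. The first converts a loss in expected score into a loss in probability. Call a function $G(W,\xi)$ *equivariant* if adding $u\mathbf 1$ to any one $W_j$ adds $u$ to $G$. Every $H(S)$ is equivariant.

**Lemma 1.** If $G$ and $G'$ are equivariant, then for every $h$,

$$
\mathbb P(G'>h)-\mathbb P(G>h)\le\frac{C\,\mathbb E(G'-G)^+}{\sqrt L}+\frac CL .
$$

*Proof.* Generate each $W_j$ from the mixture in (R2), and let $n$ positions use the component $V_j+U_j\mathbf 1$. By Chebyshev's inequality, $n\ge\max(2,\kappa L/2)$ except with probability $C/L$.

Condition on everything except these $n$ variables $U_j$. Then $G'-G$ is fixed, and $G$ is a constant plus $\sum U_j$. By Fourier inversion this sum has density at most

$$
\frac1{2\pi}\int\Big|\frac{\sin\kappa u}{\kappa u}\Big|^n du\le \frac C{\sqrt n}.
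$$

So the conditional probability of $G\le h<G'$ is at most $C(G'-G)^+/\sqrt L$. $\square$

The second lemma bounds every batch by the value of some product distribution.

**Lemma 2.** If $L\ge2$ and $1\le|S|\le e^r$, then $\mathbb EH(S)\le1+\max_{q\in\mathcal Q}\Phi_{r+2}(q)$.

*Proof.* Let $X\in S$ attain $H(S)$. Since $\mathbb P(\xi_x>z)\le e^{-z}$, the integral of $\xi_x$ over an event of probability $p$ is at most

$$
\int_0^\infty\min(p,e^{-z})\,dz=p+p\log(1/p).
$$

Apply this to the events $\{X=x\}$, conditionally on $W$. It gives

$$
\mathbb EH(S)\le\mathbb EZ(X)+\mathrm{Ent}(X\mid W)+1. \tag{6}
$$

Take $q_j(a)=(1-1/L)\mathbb P(X_j=a)+1/(dL)$. Then $\mathbb E\log q_j(X_j)\ge-\mathrm{Ent}(X_j)-2/L$. Inserting the conditional law of $X_j$ given $W_j$ into (1) yields

$$
\mathbb ET_j(\gamma)\ge\mathbb EW_j(X_j)-\gamma I(X_j;W_j)+(t-\gamma)\mathrm{Ent}(X_j\mid W_j)-2\gamma/L,
$$

where $I$ is mutual information. Independence of the $W_j$ gives

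$$
\sum_jI(X_j;W_j)\le I(X;W)\le r-\mathrm{Ent}(X\mid W).
$$

Also $\sum_j\mathrm{Ent}(X_j\mid W_j)\ge\mathrm{Ent}(X\mid W)$. Hence, for every $\gamma\ge0$,

$$
\gamma(r+2)+\sum_j\mathbb ET_j(\gamma)\ge\mathbb EZ(X)+t\,\mathrm{Ent}(X\mid W).
$$

Since $t\ge1$, comparison with (6) finishes the proof. $\square$

The third lemma shows that the library nearly attains $\min_\gamma T(\gamma)$, with the minimum taken after $W$ is revealed.

**Lemma 3.** For any $q\in\mathcal Q$, the set $S$ produced by Steps 2 and 3 satisfies

$$
\mathbb EH(S)\ge\mathbb E\min_{\gamma\ge0}T(\gamma)-C\sqrt{L/R}\,\log R .
$$

*Proof.* By (R1), a union bound and a fourth-moment bound, the inequalities

$$
\max_j\|W_j\|\le C\log L,\qquad\sum_j\|W_j\|^2\le CL \tag{7}
$$

hold except with probability $C/L^2\le C/R^2$. Until the last step, fix $W$ satisfying (7).

*Step 1: choose the tilt.* Put $\gamma_0=0$ if $L\le R^4$, and $\gamma_0=\sqrt L/R^2>1$ otherwise. Let $\gamma$ minimize $T$ on $[\gamma_0,\infty)$. If $\gamma>\max(1,\gamma_0)$, then $T'(\gamma)=0$, and (4) and (7) give $\rho\le CL/\gamma^2$. In all cases, therefore, $t\le C\sqrt{L/R}$.

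Let $P=\bigotimes_jP_j$, and define

$$
g(x)=\rho+\log Q(x),\qquad n(x)=-\log P(x)\ge0 .
$$

By (2),

$$
Z(x)=T(\gamma)-\gamma g(x)-t\,n(x). \tag{8}
$$

By (3), the slope of $T$ is $\mathbb E_Pg$ to the left of $1$ and $\mathbb E_P(g+n)$ to the right of $1$. The optimality of $\gamma$ thus provides $\beta\in[0,1]$, with $\beta=0$ if $\gamma<1$ and $\beta=1$ if $\gamma>1$, such that

$$
Y=g+\beta n
$$

has mean $m=\mathbb E_PY\ge0$, and $m=0$ unless $\gamma=\gamma_0$. Moreover $m\le\rho-\mathrm{KL}(P\|Q)\le R$. Hence $\gamma m\le\gamma_0R\le\sqrt L/R$.

*Step 2: bound the mass near the mean.* Under $P$, the variable $Y-\rho$ is a sum of independent terms $Y_j=\log q_j(x_j)-\beta\log P_j(x_j)$.

- If $L\le R^4$, then (2), (7) and $q_j\ge1/(dL)$ give $|Y_j|\le C\log L\le C\log R$.
- If $L>R^4$, then $\beta=1$ and $|Y_j|\le2\|W_j\|/\gamma_0$. This is at most $CR^2(\log L)/\sqrt L\le C\log R$. Also $\operatorname{Var}_PY\le CL/\gamma_0^2=CR^4$.

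In either case there is $b=C_1\log R$, with $C_1$ independent of $C_0$, such that the centered terms are bounded by $b$ and the standard deviation $\varsigma$ of $Y$ is at most $bR^2$. Put $w=30b$ and $D=\{x:|Y(x)-m|\le w\}$. We claim that

$$
P(D)\ge R^{-2}. \tag{9}
$$

If $\varsigma\le w/2$, Chebyshev's inequality gives $P(D)\ge3/4$. Otherwise the normal approximation assigns the interval probability at least $0.1w/\varsigma=3b/\varsigma$. The Berry–Esseen error at each endpoint is at most $\varsigma^{-3}\sum_j\mathbb E_P|Y_j-\mathbb E_PY_j|^3\le b/\varsigma$. So $P(D)\ge b/\varsigma$, which proves (9).

Now fix $C_0=30C_1+8$, so that $s=w+8\log R$.

*Step 3: find a sampled peptide with a high score.* Set

$$
z=T(\gamma)-\gamma m-tw-s,\qquad u(x)=MQ(x)=e^{g(x)+s},\qquad v(x)=e^{Z(x)-z}.
$$

Checking the cases $\gamma<1$, $\gamma=1$ and $\gamma>1$ shows that

$$
\gamma g+(t-1)n\le\gamma Y,\qquad(\gamma-1)g+(t-1)n=(\gamma-1)Y .
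$$

We also have $m\ge0$ and $\max(\gamma,|\gamma-1|)\le t$. With (8), these facts give, on $D$,

$$
\begin{aligned}
\log(u/P)&=s+g+n\ge s+Y\ge s-w,\\
\log(v/P)&\ge\gamma m+tw+s-\gamma Y\ge s,\\
\log(uv/P)&=\gamma m+tw+2s-(\gamma-1)Y\ge s.
\end{aligned}
$$

Therefore

$$
\min(u,v,uv)\ge R^8P\quad\text{on }D. \tag{10}
$$

Let $N$ be an independent Poisson variable of mean $M/2$, so that $\mathbb P(N>M)\le2/M$. Among $N$ draws from $Q$, different peptides appear independently. So the events "$x$ appears and $Z(x)+\xi_x>z$" are independent, with probabilities

$$
\pi(x)=(1-e^{-u/2})\frac v{1+v}\ge\frac16\min(1,u)\min(1,v).
$$

It follows that $\mathbb P(H(S)\le z\mid W)\le2/M+\prod_x(1-\pi(x))$.

If some $x$ has both $u,v\ge R^2$, its factor in the product is at most $e^{-R^2/2}+R^{-2}$. Otherwise $\pi\ge R^{-4}\min(u,v,uv)/6$ everywhere, and (9) and (10) give $\sum_x\pi(x)\ge R^2/6$. In both cases the product is at most $C/R^2$. Using the bounds on $t$ and $\gamma m$ from Step 1, we conclude that

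$$
H(S)\ge\min T-C\sqrt{L/R}\,\log R \tag{11}
$$

outside an event of total probability $C/R^2$.

*Step 4: control the exceptional event.* Let $\bar\gamma=1+\sqrt{L/R}$, and let $X$ be the first peptide drawn. Hoeffding's lemma gives $T_j(\bar\gamma)\le\mathbb E_{q_j}W_j+\|W_j\|^2/(2\bar\gamma)$. Hence

$$
\min T-H(S)\le\bar\gamma R+\sum_j\frac{\|W_j\|^2}{2\bar\gamma}+\sum_j\big(\mathbb E_{q_j}W_j-W_j(X_j)\big)-\xi_X .
$$

The second sum has independent centered terms, so the right side has $L^2$ norm at most $C\sqrt{LR}$. By Cauchy–Schwarz, the event on which (11) fails contributes at most $C\sqrt{LR}/R$ to $\mathbb E[\min T-H(S)]$. $\square$

Lemma 2 involves the minimum of an expectation, and Lemma 3 the expectation of a minimum. The last lemma shows that they differ by much less than $\sqrt L$.

**Lemma 4.** For every $q\in\mathcal Q$,

$$
\Phi_\rho(q)-\mathbb E\min_{\gamma\ge0}T(\gamma)\le CL^{1/2-\kappa/40}.
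$$

*Proof.* We first show that the curvature of $F$ controls the fluctuations of $T'$. For $\gamma\ne1$,

$$
\operatorname{Var}T'(\gamma)\le CL^{1/4}F''(\gamma)+\eta(\gamma)^2,\qquad\eta(\gamma)=\frac{CL^{1/2-\kappa/40}}{\max(1,\gamma)^2}. \tag{12}
$$

Put $B=(\log L)/10$. By (R1), $\mathbb P(\|W_j\|>B)\le2L^{-\kappa/10}$.

Suppose $\gamma<1$, and let $a^*$ maximize $q_j$. When $\|W_j\|\le B$ we have $P_j(a^*)\ge e^{-2B}/d$, so (3) gives

$$
\big(T_j'-\log q_j(a^*)\big)^2\le de^{2B}T_j''.
$$

When $\|W_j\|>B$, the same square is at most $\log^2(dL)$.

Suppose $\gamma>1$. When $\|W_j\|\le B$, each distribution appearing in the integral (4) is at most $e^{2B}P_j$. Thus $\operatorname{Var}_\lambda(W_j)\le\min\{B^2,e^{2B}\operatorname{Var}_{P_j}(W_j)\}$, and

$$
(T_j')^2\le\tfrac14\gamma^{-4}B^2e^{2B}\operatorname{Var}_{P_j}(W_j)\le B^2e^{2B}T_j''.
$$

By (4) and Cauchy–Schwarz, the event $\|W_j\|>B$ contributes at most $CL^{-\kappa/20}\gamma^{-4}$ to $\mathbb E(T_j')^2$.

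In both cases we have bounded the second moment of $T_j'$ about a nonrandom number. Since $(d+B^2)e^{2B}\le CL^{1/4}$, summing over the independent positions proves (12).

Let $\gamma^*$ minimize $F$. By convexity of $T$,

$$
T(\gamma^*)-\min T=\int_0^{\gamma^*}(T')^+d\gamma+\int_{\gamma^*}^\infty(T')^-d\gamma .
$$

We have $F'\le0$ on the first interval and $F'\ge0$ on the second. For a random variable $\Xi$ with mean $\mu\ge0$, and any $\eta>0$, the inequality $(a-c)^+\le a^2/(4c)$ for $c>0$ gives

$$
\mathbb E\,\Xi^-\le\eta+\mathbb E\big[(\mu-\Xi)-(\mu+\eta)\big]^+\le\eta+\frac{\operatorname{Var}\Xi}{4(\mu+\eta)}.
$$

Apply this to $-T'$ on the first interval and to $T'$ on the second. With (12) we obtain

$$
\Phi_\rho(q)-\mathbb E\min T\le\frac54\int_0^\infty\eta\,d\gamma+CL^{1/4}\int_0^\infty\frac{F''}{|F'|+\eta}\,d\gamma .
$$

The first term is at most $CL^{1/2-\kappa/40}$. For the second, (4) gives $F'\ge\rho-1\ge1$ beyond a constant multiple of $\sqrt L$, and before that point $\eta\ge1/(CL)$. So $|F'|+\eta\ge(|F'|+1/L)/C$ everywhere. The function $F'$ is nondecreasing, with $|F'|\le CL\log(dL)$. Substituting $F'$ as the variable of integration bounds the last integral by $C\log L$. Finally, $L^{1/4}\log L\le CL^{1/2-\kappa/40}$. $\square$

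*Proof of Theorem 2.* Let $S^*$ be optimal among batches of size at most $MR^2$, and put $r=\log(2MR^2)$. Then $|S\cup S^*|\le e^r$ and $r+2-\rho\le C\log R$. For any $q'\in\mathcal Q$, evaluating at the minimizer in (5) gives

$$
\Phi_{r+2}(q')\le\Phi_\rho(q')+C\sqrt{L/R}\,\log R .
$$

Suppose Step 1 of the algorithm succeeds. Apply Lemma 2 to each realization of $S\cup S^*$, and Lemmas 3 and 4 to $S$. This yields

$$
\mathbb E\big(H(S^*)-H(S)\big)^+=\mathbb EH(S\cup S^*)-\mathbb EH(S)\le C\sqrt{L/R}\,\log R+CL^{1/2-\kappa/40}.
$$

Now apply Lemma 1 conditionally on $S$, and add the failure probability $1/L$ of Step 1:

$$
\mathrm{PI}(S^*)-\mathbb E\,\mathrm{PI}(S)\le C\Big(\frac{\log R}{\sqrt R}+L^{-\kappa/40}\Big).
$$

Since $L\ge R/\log d$, the right side is at most $CR^{-\kappa/40}$. $\square$

*Proof of Theorem 3.* The first bound is Theorem 1 of [10]. For the second we may assume that $M$ is large, by increasing $C$. Put $m=\lfloor M/\log M\rfloor$. Then $m\log^2m\ge M$, so Theorem 2 with budget $m$ implies

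$$
\mathrm{OPT}(m)\ge\mathrm{OPT}(M)-C(\log M)^{-\kappa/40}.
$$

By submodularity, a greedy step from $S_i$ gains at least $(\mathrm{OPT}(m)-\mathrm{PI}(S_i))/m$, as in [9]. Hence

$$
\mathrm{PI}(S_M)\ge(1-e^{-M/m})\mathrm{OPT}(m)\ge\mathrm{OPT}(m)-1/M.\qquad\square
$$

#### 1.3.4 Moment Matching for Small Batches

For bounded $M$ we enumerate a bounded number of summary statistics, in the spirit of [1, 7, 8].

Represent a batch by a tuple $(x^1,\dots,x^M)$, with repeats allowed. Choosing a tuple means choosing a column $c\in\mathcal A^M$ at each position $j$. Record these choices by indicators $z_{j,c}$. The vector

$$
V=\big((Z(x^i)-h)/\sqrt L\big)_{i\le M}
$$

has mean $\mu(z)$ and covariance $\Sigma(z)$. Both are affine in $z$, and the entries of $\Sigma(z)$ are bounded by $C$.

**Algorithm 2.** (Moment Matching, with mesh $\omega\le1$ and cutoff $A\in\omega\mathbb Z$)

1. Enumerate all vectors $\mu^0$ with entries in $\{-\infty\}\cup(\omega\mathbb Z\cap[-A,A])$, and all matrices $\Sigma^0$ with entries in $\omega\mathbb Z\cap[-C,C]$.
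2. For each pair, find a vertex of the following polytope if it is nonempty. The inequalities are entrywise.

$$
z\ge0,\qquad\sum_cz_{j,c}=1\ \text{ for all }j,\qquad\mu(z)\ge\mu^0,\qquad|\Sigma(z)-\Sigma^0|\le\omega .
$$

3. Turn each vertex into a tuple by choosing any column at its fractional positions.
4. Estimate PI for the resulting batches by simulation, and return the best.

*Proof of Theorem 1.* By Theorem 2, Algorithm 1 suffices when $M$ exceeds some $M_0(\varepsilon,d,\kappa)$. Assume $M\le M_0$.

Fix $\delta\in(0,1)$. Let $\zeta_1,\dots,\zeta_M$ be further independent variables supported on $[-1,1]$, with a common smooth distribution function $\chi$. For a tuple with underlying set $S$, put $G=\max_i(Z(x^i)+\delta\sqrt L\,\zeta_i)$. Then $\mathbb E|G-H(S)|\le\delta\sqrt L+CM$. Lemma 1, applied in both directions conditionally on $\zeta$, gives

$$
|\mathrm{PI}(S)-\mathbb E\varphi(V)|\le C\delta+CM/\sqrt L,\qquad\varphi(v)=1-\prod_i\chi(-v_i/\delta).
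$$

The function $\varphi$ has bounded derivatives up to order three. The centered vector $V-\mu$ is a sum of $L$ independent vectors whose third absolute moments are at most $C_ML^{-3/2}$. Replace them one at a time by Gaussian vectors of the same covariance, as in Lindeberg's method. Taylor's theorem gives

$$
|\mathrm{PI}(S)-\Psi(\mu,\Sigma)|\le C\delta+C_{M,\delta}/\sqrt L,\qquad\Psi(\mu,\Sigma)=\mathbb E\varphi(\mathcal N(\mu,\Sigma)). \tag{13}
$$

The function $\Psi$ is nondecreasing in $\mu$. It is $C_{M,\delta}$-Lipschitz in $(\mu,\Sigma)$, because its derivatives along segments are expectations of first and second derivatives of $\varphi$. Moreover, $\varphi$ is constant in $v_i$ on each of the half-lines $v_i\ge1$ and $v_i\le-1$. By Chebyshev's inequality, clipping $\mu$ to $[-A,A]^M$ therefore changes $\Psi$ by at most $CM/A^2$ when $A\ge2$.

Let $(\mu^*,\Sigma^*)$ belong to an optimal tuple. Take $\mu_i^0=-\infty$ if $\mu_i^*<-A$, and otherwise round $\min(\mu_i^*,A)$ down to the grid. Take $\Sigma^0$ within $\omega$ of $\Sigma^*$. The corresponding polytope is nonempty.

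A vertex has at most $L+M+2M^2$ nonzero coordinates, so at most $M+2M^2$ positions are fractional. Step 3 thus changes the moments by at most $C_M/\sqrt L$. Up to that error, the resulting tuple has clipped mean at least the clipped $\mu^*$ minus $\omega$, and covariance within $2\omega$ of $\Sigma^*$. By (13), its value is at least

$$
\mathrm{OPT}(M)-C\delta-CM/A^2-C_{M,\delta}\big(\omega+L^{-1/2}\big). \tag{14}
$$

The same bound holds if the linear programs use rational sample estimates of the moments of each $W_j$, accurate to $1/L$.

Choose $\delta$, then $A$ and $\omega$, and then $L_0$, so that the loss in (14) is at most $\varepsilon/2$ for $L\ge L_0$. For $L<L_0$, take all batches as candidates. In both cases the number of candidates is bounded in terms of $\varepsilon$, $d$ and $\kappa$. Estimate their values within $\varepsilon/8$, keeping the total probability of any estimation failure below $\varepsilon/4$. The expected loss is at most $\varepsilon$. Each linear program has $Ld^M$ variables, which gives the stated running time. $\square$

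#### 1.3.5 Keeping the Ratio 1 − 1/e

An additive bound says little when the optimum is tiny. If exact greedy steps are available, as assumed in [10], one can run both algorithms and keep the better batch. Under a further hypothesis, both guarantees can be had in polynomial time.

**Proposition 2.** In the Naïve Bayes model, suppose the pairs of posterior parameter vectors $(\alpha_{0,j},\alpha_{1,j})$ come from a fixed finite set, and all $\alpha_{0,j}(k)>1$. For fixed $\varepsilon>0$, a randomized algorithm running in time polynomial in $L$ and $M$ achieves

$$
\mathbb E\,\mathrm{PI}(S)\ge\max\{\mathrm{OPT}(M)-\varepsilon,\ (1-1/e)\mathrm{OPT}(M)\}.
$$

Here the constants and the degree of the polynomial depend on the finite set.

*Proof.* Write $\mathrm{OPT}=\mathrm{OPT}(M)$ and $\eta=1/(100M^2)$. Permuting positions with equal parameters preserves PI, and these permutations have polynomially many orbits on $E$.

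Fix a partial batch $S$. By submodularity, the marginal gains of the members of any permuted optimal batch sum to at least $\mathrm{OPT}-\mathrm{PI}(S)$. Averaging over permutations shows that some orbit has mean gain at least $(\mathrm{OPT}-\mathrm{PI}(S))/M$. All gains lie in $[0,\mathrm{OPT}]$. So, with probability at least $\eta$, a uniform member of that orbit has gain at least this mean minus $\eta\,\mathrm{OPT}$. It therefore suffices to examine polynomially many random members of each orbit.

We estimate the gain of $x\notin S$ by importance sampling. Put $Y=Z(x)-h$, and let $\tau\in[0,1]$ minimize $\Lambda=\mathbb Ee^{\tau Y}$. The law $\mathbb P_\tau$ tilted by $e^{\tau Y}$ is again a product of Dirichlet laws. The gain equals

$$
\Lambda\,\mathbb E_\tau\Big[e^{-\tau Y}\sigma(Y)\prod_{x'\in S}\big(1-\sigma(Z(x')-h)\big)\Big],
$$

and the integrand lies in $[0,1]$.

Under $\mathbb P_\tau$, the summands of $Y$ have variances bounded above and below, and bounded third moments. The argument for (9) gives $\mathbb P_\tau(|Y-\mathbb E_\tau Y|\le C)\ge1/(C\sqrt L)$. The mean $\mathbb E_\tau Y$ is zero for interior $\tau$, nonnegative for $\tau=0$, and nonpositive for $\tau=1$. In each case $e^{-\tau Y}\sigma(Y)$ is bounded below by a constant on this event. Thus

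$$
\Lambda\le C\sqrt L\,\mathrm{PI}(\{x\})\le C\sqrt L\,\mathrm{OPT}.
$$

Minimizing $\Lambda$ within a factor of two is enough for this bound. Polynomially many samples now estimate each gain within $\eta\,\mathrm{OPT}$.

Run $M$ greedy steps with these candidates and estimates. With probability at least $1-\eta$, the resulting batch $S'$ has

$$
\mathrm{PI}(S')\ge\big[1-(1-1/M)^M-3M\eta\big]\mathrm{OPT}.
$$

Let $S''$ be the batch of Theorem 1 with error $\varepsilon/4$. Estimate both values within $\varepsilon/8$, with failure probability at most $\min(\eta,\varepsilon/8)$. Return $S''$ if its estimate leads by at least $\varepsilon/4$, and $S'$ otherwise. When the estimates are accurate, the output has value at least $\mathrm{PI}(S')$ and at least $\mathrm{PI}(S'')-\varepsilon/2$. This proves the additive bound. The multiplicative bound follows from $1/e-(1-1/M)^M\ge1/(11M)>5M\eta$. $\square$

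### 1.4 What the Guarantees Do Not Cover

The new bounds are additive. We do not prove a ratio better than that of [10] when the optimum is arbitrarily small.

The constants depend on the range of the Dirichlet parameters, and hence on the amount of training data. They are too large to give a numerical improvement at the batch size $M\approx600$ used in [10].

The results concern one activity, a fixed number of positions, and labels that are independent given the model parameters. Theorem 3 applies to the exact greedy rule (5) of [10], and not to its MAP approximation.

## References

[1] C. Daskalakis, A. De, I. Diakonikolas, A. Moitra, and R. A. Servedio. A polynomial-time approximation scheme for fault-tolerant distributed storage. arXiv:1307.3621, 2013.

[2] A. Dembo and I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. arXiv:math/0103007, 2001.

[3] M. Drygala, S. Lattanzi, A. Maggiori, M. Stouras, O. Svensson, and S. Vassilvitskii. Data-driven solution portfolios. arXiv:2412.00717, 2024.

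[4] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[5] A. Ingber and Y. Kochman. The dispersion of lossy source coding. arXiv:1102.2598, 2011.

[6] V. Kostina and S. Verdú. Fixed-length lossy compression in the finite blocklength regime. *IEEE Transactions on Information Theory*, 58(6):3309–3338, 2012.

[7] J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. arXiv:1012.3189, 2010.

[8] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. arXiv:1211.1149, 2012.

[9] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1):265–294, 1978.

[10] Supporting Information for "Optimal Learning for Discovering and Optimizing Enzymatic Peptide Substrates". Manuscript, November 30, 2016.

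[11] C. Yang, C. Wang, L. Wu, and Y. Liu. Anchored scenario coverage for failure-aware first-hit batch inverse design. arXiv:2608.27873, 2026.

[12] E.-h. Yang and Z. Zhang. On the redundancy of lossy source coding with abstract alphabets. *IEEE Transactions on Information Theory*, 45(4):1092–1110, 1999.
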